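# The Exact Limit of the Likelihood-Tuned $L_p$ Canonical Calibration Error Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dirichlet kernel estimator of canonical calibration error is commonly run with the bandwidth that maximizes the leave-one-out likelihood. We determine what it then converges to. It is consistent when the predictions have a Lipschitz density, and for a much larger class of densities. When part of their distribution is lower-dimensional, it is inconsistent under mild regularity conditions. The bandwidth settles at the nearest-neighbor scale, and the estimator converges to an explicit Poisson functional lying between the calibration error and the loss. For $K$ classes and predictions spread uniformly over a manifold of dimension $2\le r<K-1$, the squared estimator tends to a mixture of the squared calibration error and the Brier score, with weight at least $1-r/(K-1)$ on the Brier score. For ReLU networks of Jacobian rank at least three, consistency is equivalent to full rank almost everywhere. Even a perfectly calibrated binary classifier with a Lipschitz density can require a sample size exponential in its inverse error rate. Two simple modifications restore consistency.

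## 1 Introduction

A probabilistic classifier can be accurate without being calibrated, and calibrated without being accurate. In applications such as medical diagnosis both properties matter, so an estimator of calibration error should keep them apart.

The strongest common notion of calibration, canonical calibration, concerns the entire probability vector. Popordanoska et al. (2022) estimate its $L_p$ error by smoothing the labels with a Dirichlet kernel. Their consistency argument for this estimator, $ECE^{KDE}$, treats the bandwidth as deterministic. In their experiments the bandwidth is selected by leave-one-out maximum likelihood (LOO MLE).

Their Tables 2 and 3 contain a curious pattern. Over the 48 runs without temperature scaling, the reported $L_1$ calibration error ranges from 0.077 to 0.684. Yet its ratio to twice the misclassification rate always lies between 0.72 and 1.41. Severe overconfidence could produce this pattern, but so could an estimator that measures the loss. We therefore ask: *what does $ECE^{KDE}$ converge to under its own bandwidth rule?* Table 1 summarizes the answer.

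**Table 1.** Behavior of $ECE^{KDE}$ with the LOO MLE bandwidth $\hat h$.

| Distribution of the predictions | Bandwidth | Reported value |
|---|---|---|
| Density on the simplex | $n\hat h^{(K-1)/2}\to\infty$ | calibration error |
| Singular part present, largest dimension $r$ | $n\hat h^{r/2}\to\lambda_*\in(0,\infty)$ | explicit limit above the calibration error |
| Uniform on an $r$-manifold, $2\le r\ll K$ | as above | loss $-\,O(r/K)$ |
| Confident binary model of Proposition 4.3 | below the nearest-neighbor scale | at least $(1-o(1))\times$ loss |

Our contributions are the following.

1. We find the limits of the selected bandwidth and of the estimator for all $p\ge1$, with no smoothness assumption on the calibration function.
2. We bound the share of the loss in this limit above and below by a ratio of dimensions.
3. We characterize consistency for ReLU networks, and show that the failure can last exponentially long in the consistent case.
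4. We give two consistent modifications with the same $O(n^2)$ cost.

## 2 Related Work

**Calibration error estimators** based on Dirichlet kernels rely on the density estimation theory of Ouimet and Tolosana-Delgado (2022). The closest work to ours is Zhou et al. (2026). They observe that LOO MLE selects small bandwidths at which the smoother acts like a nearest-neighbor rule. They trace the resulting upward bias to the variance of the smoother and propose a risk-based selector. That mechanism is theirs. Their analysis is a bias–variance decomposition at a given bandwidth, whereas we locate the selected bandwidth, decide when the bias survives, and compute it. Gruber and Bach (2025) and Berta et al. (2026) develop alternative estimators.

**Likelihood cross-validation** (Duin, 1976) has been studied extensively for distributions with a density (Chow et al., 1983; Hall, 1987; Broniatowski et al., 1989). Its classical failure is oversmoothing caused by isolated observations. The failure studied here is undersmoothing.

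**Kernel estimates dominated by a few terms** were analyzed by Biroli and Mézard (2024) in dimension proportional to $\log n$. In their examples the Kullback–Leibler optimal bandwidth lies in this regime. We find the regime in fixed dimension, for a data-driven bandwidth. Local Poisson approximation is a standard tool (Penrose and Yukich, 2013). That the logarithmic derivative of a kernel sum detects dimension is also known (Coifman et al., 2008).

To our knowledge, neither consistency nor inconsistency of the likelihood-tuned estimator has been proved before.

## 3 Methods

Let $F=f(x)$ be a prediction in the simplex of dimension $d=K-1$, with law $\mu$. Let $Y\in\{e_1,\dots,e_K\}$ be the one-hot label, and let $\eta(z)=\mathbb E[Y\mid F=z]$ be an arbitrary measurable function. For $1\le p<\infty$, the calibration error and the loss are

$$\mathrm{CE}_p^p=\mathbb E\|\eta(F)-F\|_p^p,\qquad R_p=\mathbb E\|Y-F\|_p^p .$$

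Thus $R_2$ is the Brier score. For one-hot predictions, $R_1$ is twice the misclassification rate.

We observe $n$ i.i.d. pairs $(F_i,Y_i)$ and write $m=1/h$ for the inverse bandwidth. Limits of random quantities are in probability unless stated otherwise, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive constants independent of $n$ and $m$.

**Definition 3.1** ($ECE^{KDE}$ with LOO MLE; Popordanoska et al., 2022). With $0^0=1$, put

$$k_m(z;u)=\frac{\Gamma(m+K)}{\prod_k\Gamma(mu_k+1)}\prod_k z_k^{mu_k},\qquad \hat\varphi_j(m)=\frac1{n-1}\sum_{i\ne j}k_m(F_j;F_i).$$

Let $w_{ij}$, $i\neq j$, be proportional to $k_m(F_j;F_i)$ and sum to one over $i$. Let $\hat\eta_j=\sum_iw_{ij}Y_i$, and define

$$\hat C_p(m)=\frac1n\sum_j\|\hat\eta_j-F_j\|_p^p,\qquad L_n(m)=\frac1n\sum_j\log\hat\varphi_j(m).$$

The estimator of $\mathrm{CE}_p^p$ is $\hat C_p(\hat m)$, where $\hat m=1/\hat h$ is any maximizer of $L_n$ on $[1,\infty)$.

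Implementations approximate this maximizer on a grid.

**Distributions of mixed dimension.** An open face is the set of probability vectors with a given support. Let $\kappa(z)$ be the dimension of the open face containing $z$, and put

$$D(u,z)=\sum_ku_k\log\frac{u_k}{z_k},\qquad H(u,z)=\|\sqrt u-\sqrt z\|_2,\qquad \ell(z)=1+\max_{k:z_k>0}\log\frac1{z_k}.$$

**Assumption 1.** The law $\mu$ is a finite sum of mutually singular nonzero measures. Each is absolutely continuous with respect to volume on an embedded $C^1$ submanifold of an open face. Points are allowed, but the largest dimension $r$ is at least one. Also $\mathbb E\,\ell(F)^4<\infty$.

We make this assumption throughout. W.h.p. every occupied open face then contains two observations and some observation is untied, so $L_n$ is finite and $\hat m$ exists. We work on this event.

Write $r(z)$ for the dimension of the component carrying $z$, and put

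$$s=r/2,\qquad \mathcal T=\{z:r(z)=r\},\qquad \delta=\mathbb E\,[\,2d-\kappa(F)-r(F)\,].$$

The *dimension deficit* $\delta$ is nonnegative, and vanishes exactly when $\mu$ has a Lebesgue density. By Lemma B.2, for almost every $z$ there is $\rho(z)\in(0,\infty)$ such that

$$\mathbb P\big(D(F,z)\le t,\ Y=e_k\big)=\big(\rho(z)\eta_k(z)+o(1)\big)\,t^{r(z)/2}\qquad(t\downarrow0).\tag{1}$$

On each component, $\rho$ is proportional to the density with respect to the volume of the Fisher metric.

When $\delta>0$, we also need to prevent a few isolated predictions from dictating the bandwidth.

**Assumption 2.** One of the following holds for all $0<t\le1$.

- (i) $r\ge3$, and a set of full measure is covered by $Ct^{-r}$ balls of $H$-radius $t$.
- (ii) For almost every $z$, the $H$-ball of radius $t$ around $z$, within its open face, has mass at least $ct^r$.

Condition (i) is automatic if $r=d\ge3$.

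**The Poisson smoother.** Let $t_1<t_2<\cdots$ be a Poisson process with an expected $\lambda t^s$ points in $[0,t]$. Define

$$w_i=\frac{e^{-t_i}}{\sum_le^{-t_l}},\qquad \tau(\lambda)=\mathbb E\sum_iw_it_i,\qquad q(\lambda)=\mathbb E\sum_iw_i^2 .$$

For $z\in\mathcal T$, let $\bar Y^\lambda(z)=\sum_iw_iY_i'$. Here the process has parameter $\lambda\rho(z)$, and the $Y_i'$ are independent labels with mean $\eta(z)$. For $z\notin\mathcal T$, let $\bar Y^\lambda(z)=\eta(z)$.

**Proposition 3.2.** The function $\tau$ is continuous and strictly decreasing from $\infty$ to $s$, and $\lambda^{1/s}\tau(\lambda)$ is nondecreasing. If $s\ge1$, then

$$\frac\pi4\cdot\frac{s}{\tau(\lambda)}\le1-q(\lambda)\le\frac{s}{\tau(\lambda)}.\tag{2}$$

The proof is in Appendix A. We can now state the main result.

**Proposition 3.3** (Limit of the estimator).

(a) Suppose $\mu$ has a density $\varphi$ that differs from $\varphi_m=\int k_m(\cdot\,;u)\,\mu(du)$ for every $m\ge1$. This holds if $\varphi$ is Lipschitz, or vanishes on a set of positive volume. Then

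$$\hat h\to0,\qquad n\hat h^{d/2}\to\infty,\qquad \hat C_p(\hat m)\to\mathrm{CE}_p^p .$$

(b) Suppose $\delta>0$ and Assumption 2 holds. Then the equation

$$\mathbb E\big[\big(\tau(\lambda\rho(F))-s\big)\mathbf 1_{F\in\mathcal T}\big]=\delta/2\tag{3}$$

has a unique solution $\lambda_*\in(0,\infty)$, and

$$n\hat h^{r/2}\to\lambda_*,\qquad \hat C_p(\hat m)\to\Lambda_p:=\mathbb E\|\bar Y^{\lambda_*}(F)-F\|_p^p .$$

Moreover $\mathrm{CE}_p^p\le\Lambda_p\le R_p$. The first inequality is strict if, with positive probability, $F\in\mathcal T$ and $F_k,\eta_k(F)\in(0,1)$ for some $k$. In particular it is strict for every calibrated classifier.

*Proof.* Factor $k_m(z;u)=c_m(u)e^{-mD(u,z)}$, and put $b_m(u)=m\,\partial_m\log c_m(u)$. By Lemma B.1, $cm^{d/2}\le c_m\le Cm^d$ and $|b_m|\le K$. Omitting terms of zero weight, define

$$q_j=\sum_iw_{ij}^2,\qquad \tau_j=\sum_iw_{ij}\,mD(F_i,F_j),\qquad B_j=\sum_iw_{ij}b_m(F_i),$$

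and $V_j(m)=(\hat\eta_j,q_j,\tau_j,B_j)$. Differentiation gives

$$S_n(m):=mL_n'(m)=\frac1n\sum_j(B_j-\tau_j).\tag{4}$$

Let $V^\infty(z)=(\eta(z),\,0,\,r(z)/2,\,d-\kappa(z)/2)$. For $z\notin\mathcal T$ put $V^\lambda(z)=V^\infty(z)$. For $z\in\mathcal T$ put

$$V^\lambda(z)=\Big(\bar Y^\lambda(z),\ \sum_iw_i^2,\ \sum_iw_it_i,\ d-\kappa(z)/2\Big),$$

using the process with parameter $\lambda\rho(z)$. Lemma B.4 shows that, for bounded continuous $\Phi$, any $M_n\to\infty$ and any $A<\infty$,

$$\sup_{M_n\le m\le An^{1/s}}\Big|\frac1n\sum_j\Phi(V_j(m),F_j)-\bar\Phi(nm^{-s})\Big|\to0,\tag{5}$$

where $\bar\Phi(\lambda)=\mathbb E\,\Phi(V^\lambda(F),F)$ is continuous on $(0,\infty]$.

*Step 1: very small bandwidths.* We have $\tau_j\ge m\min_{i\ne j}D(F_i,F_j)$. By Lemma B.4, the average of $\min\{1,n^{1/s}\min_{i\ne j}D(F_i,F_j)\}$ tends to some $c_0>0$. Hence for $A>2K/c_0$, w.h.p. $S_n(m)<0$ for all $m\ge An^{1/s}$.

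*Step 2: part (a).* Here $\kappa=r=d$. Let $\lambda=nm^{-s}$ range over a compact interval $I\subset(0,\infty)$. Replacing $\tau_j$ by $\min(\tau_j,J)$ in (4) gives an upper bound on $S_n$. By (5), this bound converges uniformly to a continuous function of $\lambda$. As $J\to\infty$, these functions decrease to $s-\mathbb E\,\tau(\lambda\rho(F))<0$. By compactness, one of them is negative throughout $I$.

Together with Step 1, this gives $n\hat m^{-s}\to\infty$. Lemma C.2 gives $\hat m\to\infty$ and verifies the two sufficient conditions on $\varphi$. Choose $M_n\to\infty$ so slowly that $\hat m\ge M_n$ w.h.p., and apply (5) to $\|\hat\eta_j-F_j\|_p^p$.

*Step 3: part (b).* By Lemma C.1, the average of $\tau_j^{28/27}$ is $O_P(1)$ uniformly over $m\le An^{1/s}$. The truncation can therefore be removed. The left side of (3) is finite, and uniformly on $[M_n,An^{1/s}]$,

$$S_n(m)=S(nm^{-s})+o_P(1),\qquad S(\lambda)=\frac\delta2-\mathbb E\big[(\tau(\lambda\rho(F))-s)\mathbf 1_{F\in\mathcal T}\big].$$

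By Proposition 3.2, $S$ increases continuously and strictly from $-\infty$ to $\delta/2$. It thus has a unique zero $\lambda_*$.

Take $M_n=\sqrt{\log n}$. Then $\sup_{m\le M_n}L_n(m)\le C\log\log n$. Within an open face $D(u,z)\le\ell(z)$, and each occupied face holds a positive limiting fraction of the sample. Hence $L_n(M_n)\ge-O_P(M_n)$.

W.h.p. $S_n\ge\delta/4$ on $[M_n,n^{1/(2s)}]$, and integrating gives $L_n(n^{1/(2s)})\ge c\log n$. So w.h.p. $\hat m$ lies in $(M_n,An^{1/s})$ and $S_n(\hat m)=0$. This forces $n\hat m^{-s}\to\lambda_*$, and (5) gives the limit $\Lambda_p$.

*Step 4: the inequalities.* Given $F$, the vector $\bar Y^{\lambda_*}(F)$ has mean $\eta(F)$ and is an average of labels with that mean. Both inequalities follow from Jensen's inequality.

On $\mathcal T$, the weight $w_1$ exceeds any number below one with positive probability. So if $0<\eta_k(F)<1$, the support of the $k$-th coordinate of $\bar Y^{\lambda_*}(F)$ contains $0$ and $1$. If also $0<F_k<1$, the function $a\mapsto|a-F_k|^p$ is not affine on $[0,1]$, and Jensen's inequality is strict. Calibrated classifiers satisfy the condition because $\mathcal T$ contains no vertex. ∎

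The proof identifies the cause of the failure. While every point has many neighbors, the likelihood gains $\delta/2$ per unit of $\log m$. The gain stops only when the points of $\mathcal T$ run out of neighbors.

## 4 Consequences for Calibration Error Estimation

**The share of the loss.** Work under Proposition 3.3(b), and put $q_*(z)=q(\lambda_*\rho(z))$. Conditioning on the weights gives

$$\Lambda_2=\mathrm{CE}_2^2+\mathbb E\big[q_*(F)\,(1-\|\eta(F)\|_2^2)\,\mathbf 1_{F\in\mathcal T}\big].\tag{6}$$

Since $R_2=\mathrm{CE}_2^2+\mathbb E[1-\|\eta(F)\|_2^2]$, the number $q_*$ is the fraction of label noise reported as miscalibration. Define

$$\varepsilon=\mu(\mathcal T),\qquad\theta=\frac{\varepsilon r}{\varepsilon r+\delta},\qquad\chi=\mathbb E_{\mathcal T}[\rho(F)^{1/s}]\;\mathbb E_{\mathcal T}[\rho(F)^{-1/s}],$$

where $\mathbb E_{\mathcal T}$ conditions on $F\in\mathcal T$. The factor $\chi\in[1,\infty]$ equals one when $\rho$ is constant on $\mathcal T$.

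**Proposition 4.1.** If $r\ge2$, then $\frac\pi4\theta\le\mathbb E_{\mathcal T}[1-q_*(F)]\le\chi\theta$. For every $p\ge1$,

$$0\le\mathbb E_{\mathcal T}\|Y-F\|_p^p-\mathbb E_{\mathcal T}\|\bar Y^{\lambda_*}(F)-F\|_p^p\le2p\chi\theta .$$

*Proof.* Condition on $F\in\mathcal T$ and let $X=\tau(\lambda_*\rho(F))$. Equation (3) says $\mathbb EX=s/\theta$. The lower bound follows from (2) and Jensen's inequality.

Let $(X',F')$ be an independent copy. The two monotonicity statements in Proposition 3.2 give $|\log(X/X')|\le s^{-1}|\log(\rho(F)/\rho(F'))|$. Therefore

$$\mathbb EX\;\mathbb EX^{-1}=\mathbb E\cosh\log(X/X')\le\chi ,$$

and (2) gives the upper bound.

For $\phi(a)=|a-F_k|^p$ and $a\in[0,1]$, convexity and $|\phi'|\le p$ give

$$0\le a\phi(1)+(1-a)\phi(0)-\phi(a)\le2p\,a(1-a).$$

Apply this to each coordinate of $\bar Y=\bar Y^{\lambda_*}(F)$, and use $\mathbb E[1-\|\bar Y\|_2^2\mid F]=(1-q_*(F))(1-\|\eta(F)\|_2^2)$. ∎

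Three examples show the size of the effect.

- *Low-dimensional predictions.* Let $\mu$ be uniform, for the Fisher volume, on a compact $r$-manifold in the open simplex, with $2\le r<d$. Then $\theta=r/d$, and
$$\Lambda_2=(1-q_*)\,\mathrm{CE}_2^2+q_*R_2,\qquad 1-\frac rd\le q_*\le1-\frac\pi4\cdot\frac rd .$$
With $K=100$ and $r=10$, a perfectly calibrated model is assigned more than 89% of its Brier score.

- *Saturated predictions.* Let $K\ge4$. Suppose a fraction $1-\varepsilon\in(0,1)$ of the predictions are one-hot and the rest have a density. Then $\theta=\varepsilon/(2-\varepsilon)$. At a vertex, the $L_1$ calibration error equals the conditional $L_1$ loss. Hence $R_1-2\chi\varepsilon^2\le\Lambda_1\le R_1$.

- *An unused class.* Take a calibrated classifier with $K\ge4$ and a Lipschitz density. Append one class that never occurs and always receives probability zero. At each fixed bandwidth the estimate is unchanged. But $\delta$ jumps from $0$ to $2$, so the tuned estimator becomes inconsistent.

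**Neural networks.** Lower-dimensional components also arise when all predicted probabilities are positive.

**Proposition 4.2.** Let $x$ be bounded with a Lebesgue density, and let $f$ be a ReLU network with softmax output. Suppose $\operatorname{rank}\nabla f(x)\ge3$ with positive probability. Suppose also that $\eta(F)$ is almost surely not a vertex, as is the case if $f$ is calibrated. Then $\hat C_p(\hat m)\to\mathrm{CE}_p^p$ if and only if $\operatorname{rank}\nabla f(x)=K-1$ almost surely.

*Proof.* The centered logits are affine on each of finitely many polyhedra. Their law is thus a finite sum of measures, each absolutely continuous on an affine subspace whose dimension is the corresponding rank. After equal subspaces are merged, these measures are mutually singular.

Softmax maps the centered logits diffeomorphically onto the open simplex, and $\mu$ has compact support there. So Assumptions 1 and 2(i) hold, with $\delta=\mathbb E[d-\operatorname{rank}\nabla f(x)]$. If $\delta=0$, the density vanishes near the boundary and Proposition 3.3(a) applies. Otherwise Proposition 3.3(b) applies with strict inequality. ∎

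**Confident classifiers.** A finite sample cannot distinguish nearly one-hot predictions from one-hot predictions. Consistency can therefore set in very late, even with two classes.

**Proposition 4.3.** Let $K=2$, let $X$ have density $(1-|t|)_+$, and let the logit of $F$ be $\beta X$. Let the classifier be perfectly calibrated. If $\beta\to\infty$ and $\beta^2\le n\le e^{\beta/30}$, then

$$\hat C_p(\hat m)\ge(1-o_P(1))\,R_p .$$

The proof is in Appendix D. For each fixed $\beta$ the density of $F$ is Lipschitz, so the estimator eventually tends to zero. The misclassification rate is asymptotic to $2\log2/\beta$, and $R_1\sim4/\beta$. Throughout this exponential range, the reported $L_1$ calibration error is therefore w.h.p. more than twice the misclassification rate, although the true error is zero.

**Restoring consistency.** Neither of the following modifications requires knowledge of $r$.

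**Proposition 4.4.** In both cases of Proposition 3.3, $\hat C_p(\sqrt{\hat m})\to\mathrm{CE}_p^p$ for every $p\ge1$. At the unmodified bandwidth $\hat h$,

$$\frac1n\sum_j\Big(\frac{\|\hat\eta_j\|_2^2-q_j}{1-q_j}-2\langle\hat\eta_j,F_j\rangle+\|F_j\|_2^2\Big)\to\mathrm{CE}_2^2 .$$

*Proof.* In both cases $\hat m\to\infty$ and $\hat m=O_P(n^{1/s})$. So (5) applies at $\sqrt{\hat m}$ with $\lambda\to\infty$.

For the second claim, the ratio lies in $[0,1]$ and is continuous where $q_j<1$, which suffices for Lemma B.4. Set it to zero if $q_j=1$. In the Poisson smoother, with $Q=\sum_iw_i^2$, we have $\mathbb E[\|\bar Y\|_2^2\mid w,F]=Q+(1-Q)\|\eta(F)\|_2^2$. Hence $\bar\Phi(\lambda)=\mathrm{CE}_2^2$ for every $\lambda$. ∎

The ratio is the multiclass form of the partially debiased sharpness estimator of Popordanoska et al. (2022). When $\delta>0$, their correction removes a bias of constant order.

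## 5 Conclusion

We determined the limit of $ECE^{KDE}$ under leave-one-out likelihood tuning. The dimension deficit separates the consistent case from the inconsistent one, and a ratio of dimensions controls how much of the loss is reported as miscalibration.

The results do not cover fractal distributions, or singular distributions that violate Assumption 2. They concern evaluation rather than calibration regularized training. They offer an explanation for the pattern noted in the introduction, but confirming it for those particular networks would require new experiments.

## A Proof of Proposition 3.2

We use the standard Laplace transform method for normalized Poisson sums. Let $Z=\sum_ie^{-t_i}$, $G(x)=1-\exp(-e^x)$, and

$$\Psi(y)=\int_0^\infty G(y-t)\,d(t^s)=\int_0^\infty t^sG'(y-t)\,dt .$$

Then $\mathbb E\exp(-e^yZ)=e^{-\lambda\Psi(y)}$. The function $\Psi$ is strictly increasing. It is asymptotic to $\Gamma(s+1)e^y$ at $-\infty$ and to $y^s$ at $+\infty$. As a convolution of log-concave functions it is log-concave, so $\alpha=\Psi'/\Psi$ decreases from $1$ to $0$. For $s\ge1$, $\Psi$ is also convex.

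For $a=1,2$ we have $Z^{-a}=\int_{\mathbb R} e^{ay}\exp(-e^yZ)\,dy$. Also $e^{2x}\exp(-e^x)=G'(x)-G''(x)$. The Mecke formula and an integration by parts give

$$\tau(\lambda)=s\int\lambda\Psi e^{-\lambda\Psi}dy,\qquad q(\lambda)=\int\lambda(\Psi'-\Psi'')e^{-\lambda\Psi}dy=1-\int(\lambda\Psi')^2e^{-\lambda\Psi}dy .$$

In particular $\tau$ is finite and continuous. Let $\xi$ be standard exponential and $y=\Psi^{-1}(\xi/\lambda)$. Changing variables,

$$\tau(\lambda)/s=\mathbb E[1/\alpha(y)],\qquad1-q(\lambda)=\mathbb E[\xi\,\alpha(y)] .$$

The first formula gives the monotonicity and the limits of $\tau$. If $\tau$ took the same value twice, the monotone function $\alpha\circ\Psi^{-1}$ would be invariant under a nontrivial dilation and hence constant. So the monotonicity is strict.

Cauchy–Schwarz gives $(1-q)\tau/s\ge(\mathbb E\sqrt\xi)^2=\pi/4$. For $s\ge1$, both $\xi\alpha(y)=\lambda\Psi'(y)$ and $1/\alpha(y)$ are nondecreasing in $\xi$. Chebyshev's association inequality then gives $(1-q)\tau/s\le\mathbb E\xi=1$.

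Finally, write $t_i=\gamma u_i$, where $\gamma=\lambda^{-1/s}$ and $(u_i)$ has parameter one. Then $\lambda^{1/s}\tau(\lambda)$ is the expectation of $\sum_iu_ie^{-\gamma u_i}/\sum_ie^{-\gamma u_i}$. The derivative of this ratio in $\gamma$ is minus a variance, so the ratio is nondecreasing in $\lambda$. ∎

## B Local Limits of the Dirichlet Smoother

**Lemma B.1.** For $m\ge1$ and all $u,z$,

$$c_m(u)\asymp m^{d+1/2}\prod_k(1+mu_k)^{-1/2},\qquad\frac{c_m(u)}{c_m(z)}\le C\big(1+mH(u,z)^2\big)^{K/2},\qquad|b_m(u)|\le K .\tag{7}$$

In particular $cm^{d/2}\le c_m\le Cm^d$. For fixed $z$ and $\gamma_m(u)=c_m(u)/c_m(z)$, as $m\to\infty$,

$$\sup_u\Big(|\gamma_m(u)-1|+\big|\gamma_m(u)b_m(u)-d+\kappa(z)/2\big|\Big)e^{-mD(u,z)/4}\to0 .\tag{8}$$

Also $H^2\le D$, and $D(u,z)\le C\ell(z)H(u,z)^2$ within an open face.

*Proof.* Let $g(x)=x^xe^{-x}/\Gamma(x+1)$, so that $g(x)\asymp(1+x)^{-1/2}$. Let $a(x)=-x(\log g)'(x)$, with $a(0)=0$. The standard digamma bounds and asymptotics give $0\le a\le1/2$ and $a(\infty)=1/2$. Direct calculation yields

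$$c_m(u)=\frac{\prod_kg(mu_k)}{g(m)}\prod_{l=1}^d(m+l),\qquad b_m(u)=\sum_{l=1}^d\frac m{m+l}+a(m)-\sum_ka(mu_k).$$

This proves (7), using $1+mz_k\le2(1+mu_k)(1+mH^2)$.

For large $m$, the set $\{D(\cdot,z)\le m^{-1/2}\}$ lies in the open face of $z$ and shrinks to $z$. On this set $|\log\gamma_m(u)|\le\frac12\sum_{k:z_k>0}|\log(u_k/z_k)|\to0$ and $b_m(u)\to d-\kappa(z)/2$, uniformly. Outside it, $\gamma_m$ is polynomially bounded and the exponential factor is at most $e^{-\sqrt m/4}$. This proves (8).

The last claims follow by setting $x=u_k/z_k$ in

$$(\sqrt x-1)^2\le x\log x-x+1\le C(1+\log^+x)(\sqrt x-1)^2$$

and summing with weights $z_k$. ∎

**Lemma B.2.** Equation (1) holds for almost every $z$.

*Proof.* For small $t$, the set $\{D(\cdot,z)\le t\}$ lies in the open face of $z$ and in a Euclidean ball of radius $C\sqrt t$. On it, $D(u,z)=(\frac12+o(1))\sum_{k:z_k>0}(u_k-z_k)^2/z_k$. Its intersection with the manifold carrying $z$ therefore has volume asymptotic to a positive multiple of $t^{r(z)/2}$.

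Apply the Lebesgue–Besicovitch differentiation theorem to the density on that manifold, to the indicator of the carrier of the component, and to $\eta$. For almost every $z$, the ball has mass $O(t^{r(z)/2})$. The other components, and the oscillations of the density and of $\eta$, contribute $o(t^{r(z)/2})$. ∎

**Lemma B.3.** Let $z$ satisfy (1), put $\nu=r(z)/2$, and condition on $F_j=z$.

(i) If $m_n'\le m_n''$, $m_n'\to\infty$ and $n(m_n'')^{-\nu}\to\infty$, then $V_j(m)\to V^\infty(z)$ uniformly on $[m_n',m_n'']$.

(ii) If $z\in\mathcal T$, the process $\lambda\mapsto V_j((n/\lambda)^{1/s})$ converges in law, locally uniformly on $(0,\infty)$, to a continuous process with marginals $V^\lambda(z)$. Conditionally on two observations at distinct such points, the convergence is joint and the limits are independent.

*Proof.* Write $D_i=D(F_i,z)$. The coordinates of $V_j$ are ratios formed from sums involving $\gamma_m(F_i)e^{-mD_i}$. By (8), replacing $\gamma_m$ by $1$ and $b_m$ by $d-\kappa(z)/2$ changes each sum by $o(1)\sum_ie^{-mD_i/2}$. It therefore suffices to analyze

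$$\Sigma_\psi(m)=\sum_{i\ne j}\psi(mD_i)Y_i=-\int_0^\infty\psi'(t)N(t/m)\,dt,\qquad N(x)=\sum_{i\ne j}Y_i\mathbf 1_{D_i\le x},$$

for $\psi(t)\in\{e^{-t/2},e^{-t},te^{-t},e^{-2t}\}$. By (1), each coordinate of $N(x)$ has mean and variance at most $Cnx^\nu$ for all $x>0$, with $C$ depending on $z$.

(i) Let $nx_n^\nu\to\infty$ and $x_n\le x_n'\to0$. Suppose $\nu>0$. Apply Chebyshev's inequality, with tolerance $\epsilon nx^\nu$, at the points $x=(1+\epsilon)^lx_n$, $l\ge0$. The failure probabilities sum to $O_\epsilon(1/(nx_n^\nu))$. By monotonicity and (1),

$$N(x)=nx^\nu\big(\rho(z)\eta(z)+o_P(1)\big)\quad\text{uniformly on }[x_n,x_n'],$$

and w.h.p. $\|N(x)\|_1\le Cnx^\nu$ for all $x\ge x_n$. For $\nu=0$, the same conclusions follow from $N(0)\le N(x)\le N(x_n')$ on $[x_n,x_n']$ and the law of large numbers.

In particular, w.h.p. $\|N(t/m)\|_1\le Cnm^{-\nu}(1+t)^\nu$ for all $t$ and all $m\le m_n''$. Restrict the integral to $[\epsilon,1/\epsilon]$ and then let $\epsilon\to0$. Uniformly in $m$,

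$$\Sigma_\psi(m)=nm^{-\nu}\big(\rho(z)\eta(z)I_\psi+o_P(1)\big),\qquad I_\psi=-\int_0^\infty\psi'(t)\,t^\nu dt .$$

Here $I_\psi=\Gamma(\nu+1)$ for $e^{-t}$, and $I_\psi=\nu\Gamma(\nu+1)$ for $te^{-t}$. Taking ratios proves (i), with $q_j=O_P(m^\nu/n)$.

(ii) By (1), the marked points $(n^{1/s}D_i,Y_i)$ converge to a Poisson process with mean measure $\rho(z)\,d(t^s)\otimes\eta(z)$. At two distinct points the limits are independent, because the relevant neighborhoods are eventually disjoint.

With $m=(n/\lambda)^{1/s}$, we have $mD_i=\lambda^{-1/s}n^{1/s}D_i$. The sums restricted to $n^{1/s}D_i\le J$ thus converge locally uniformly in $\lambda$. On a compact range of $\lambda$, the expected supremum of the remainder is at most $C\int_J^\infty t^se^{-ct}dt$, which vanishes as $J\to\infty$. The limiting denominator is positive, so the continuous mapping theorem applies. ∎

**Lemma B.4.** Let $\Phi$ be bounded, and continuous wherever the second coordinate of $V$ is below one. Then $\bar\Phi$ is continuous on $(0,\infty]$ and (5) holds. Moreover, the average of $\min\{1,n^{1/s}\min_{i\ne j}D(F_i,F_j)\}$ tends to a positive constant.

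*Proof.* The Poisson processes for different $\lambda$ are rescalings of one process, and $\sum_iw_i^2<1$. This gives continuity at finite $\lambda$. The law of large numbers for Poisson sums gives $V^\lambda(z)\to V^\infty(z)$, and hence continuity at infinity.

Fix $\lambda$ and put $m=(n/\lambda)^{1/s}$. Use Lemma B.3(ii) on $\mathcal T$ and Lemma B.3(i) off $\mathcal T$. The mean of one summand in (5) tends to $\bar\Phi(\lambda)$, and the covariance of two summands tends to zero. So the average converges.

The modulus of continuity of the average, as a function of $\lambda$, is at most the average of the individual moduli. By Lemma B.3 and bounded convergence, its expectation on a compact interval vanishes as $n\to\infty$ and then the mesh tends to zero. The convergence is therefore uniform on compact intervals. It is then also uniform on $[A^{-s},\lambda_n]$ for some $\lambda_n\to\infty$.

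On the remaining range $M_n\le m\le(n/\lambda_n)^{1/s}$, Lemma B.3(i) and bounded convergence give

$$\mathbb E\sup_m\big|\Phi(V_j(m),F_j)-\Phi(V^\infty(F_j),F_j)\big|\to0 .$$

The law of large numbers completes the proof of (5). The last claim follows from the same mean and covariance argument, applied to the first point of the Poisson process. ∎

## C Global Bounds

For a given $m$, partition the simplex into *cells*, first by open face and then by a cubic grid of side $(Km)^{-1/2}$ in the coordinates $\sqrt z$. There are $O(m^{d/2})$ cells, and $mH^2\le1$ within each.

**Lemma C.1.** Under Assumption 2, $\sup_{1\le m\le An^{1/s}}\frac1n\sum_j\tau_j^{28/27}=O_P(1)$.

*Proof.* Write $H_{ij}=H(F_i,F_j)$ and $t_{ij}=mD(F_i,F_j)$. Let $n_j\ge1$ be the number of observations in the cell of $F_j$. Put

$$W_j=\frac1{n_j}\sum_ie^{-mH_{ij}^2/4},\qquad v_j=n^{1/s}\min_iH_{ij}^2,$$

where the minimum is over the other observations in the open face of $F_j$. For each $i$, the sum over cells of the largest value of $e^{-mH(F_i,\cdot)^2/4}$ is bounded by a convergent lattice sum. Hence $\sum_jW_j\le Cn$ for every $m$ and every sample.

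By Jensen's inequality,

$$\frac{\tau_j}2\le\log\frac{\sum_{i\ne j}c_m(F_i)e^{-t_{ij}/2}}{\sum_{i\ne j}c_m(F_i)e^{-t_{ij}}}.$$

By Lemma B.1, the numerator is at most $Cc_m(F_j)n_jW_j$. At least $\max(n_j-1,1)\ge n_j/2$ other observations in the same open face satisfy $mH_{ij}^2\le1+Av_j$. So the denominator is at least $c_m(F_j)n_je^{-C\ell(F_j)(1+v_j)}$. Thus

$$\tau_j\le C\ell(F_j)(1+v_j)+2\log^+W_j .\tag{9}$$

Under Assumption 2(i), observations in one face with $v_j>t$ are $\sqrt t\,n^{-1/r}$-separated. There are therefore at most $Cnt^{-s}$ of them, with $s\ge3/2$. Under Assumption 2(ii), $\mathbb P(t<v_j<\infty)\le e^{-ct^s}$. In both cases $\frac1n\sum_jv_j^{7/5}=O_P(1)$.

Since $\frac14+\frac57=\frac{27}{28}$ and $\mathbb E\,\ell(F)^4<\infty$, Hölder's inequality controls the first term of (9), which does not depend on $m$. For the second term, use $(\log^+W)^{28/27}\le CW$. ∎

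**Lemma C.2.** Let $\mu$ have a density $\varphi$. If $\varphi\neq\varphi_m$ for all $m\ge1$, then $\hat m\to\infty$. This condition holds if $\varphi$ is Lipschitz or vanishes on a set of positive volume.

*Proof.* Let $L(m)=\mathbb E\log\varphi_m(F)$ and $L_\infty=\int\varphi\log\varphi\in(-\infty,\infty]$. For $m\le M$ and interior points, $|\log k_m(z;u)|$ and $|\partial_m\log k_m(z;u)|$ are at most $C_M\ell(z)$. The law of large numbers and dominated convergence give $L_n\to L$ pointwise. The derivative bound makes this uniform on $[1,M]$, and $L$ is continuous. By Gibbs' inequality, $\max_{[1,M]}L<L_\infty$.

It now suffices to show $\liminf_{m\to\infty}L(m)\ge L_\infty$, since some fixed $m$ then beats all of $[1,M]$ w.h.p. By (1) and (8), almost everywhere,

$$\varphi_m(z)\sim c_m(z)\,\rho(z)\,\Gamma(d/2+1)\,m^{-d/2}.$$

The volume of an ellipsoid and Stirling's formula give

$$\rho(z)=\varphi(z)\frac{(2\pi)^{d/2}\prod_k\sqrt{z_k}}{\Gamma(d/2+1)},\qquad c_m(z)\sim\frac{(m/2\pi)^{d/2}}{\prod_k\sqrt{z_k}} .$$

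Hence $\varphi_m(F)\to\varphi(F)$ almost surely.

Let $P_m(z)$ be the mass of the cell of $z$. By Lemma B.1, $\varphi_m(z)\ge ce^{-C\ell(z)}m^{d/2}P_m(z)$. Counting cells gives $\mathbb E[(m^{d/2}P_m(F))^{-1}]\le C$. The negative parts of $\log\varphi_m(F)$ are therefore uniformly integrable, and Fatou's lemma gives the required inequality.

For the last claim, suppose $\varphi=\varphi_m$. Then $\varphi$ is positive in the interior, so $\mu\{u:mu_1<1/2\}>0$. Let $z_1\to0$ with the other coordinates bounded below. Dominated convergence gives $\varphi_m(z)\to0$, while $\varphi_m(z)\ge c\sqrt{z_1}$. So $\varphi$ is not Lipschitz. ∎

## D Proof of Proposition 4.3

Identify each prediction with its first coordinate in scalar expressions. Let $\xi_j=\beta X_j$ be the logits, and put

$$N=n/\beta\ge\sqrt n,\qquad m^*=\beta N^2 .$$

Constants here do not depend on $\beta$. Call $j$ *saturated* if $|\xi_j|>3\log n$. An index is unsaturated with probability at most $1/5$. So w.h.p. at most $n/4$ indices are unsaturated, and each sign has at least $n/3$ saturated indices. Within distance one of the unsaturated range, the logit density lies in $[1/(2\beta),1/\beta]$.

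**Saturated points.** Two saturated predictions of the same sign satisfy $D\le(\beta+3)n^{-3}\le1/m^*$. By (7), they also satisfy $c_{m^*}\ge cm^*$. Since $k_m\le Cm$, every saturated $j$ has

$$\hat\varphi_j(m^*)/\hat\varphi_j(m)\ge c\,m^*/m .\tag{10}$$

**Unsaturated points.** Put $\zeta=e^{-|\xi_j|}$ and $P_j=\min(m^*,1/\zeta)$. The function $k_m(\cdot\,;u)$ is a unimodal density with mode $u$. Therefore

$$k_m(F_j;F_i)\le\frac1{|F_i-F_j|}\le\frac C{\zeta\min(1,|\xi_i-\xi_j|)} .$$

Combine this with $k_m\le Cm^*$, integrate over $\xi_i$, and use $\log m^*\le\beta$. This gives

$$\mathbb E\Big[\sup_{m\le m^*}\hat\varphi_j(m)\ \Big|\ \xi_j\Big]\le CP_j .\tag{11}$$

For a lower bound, let $\omega=\min(1,(m^*\zeta)^{-1/2})$ and $k=\lceil N\omega/4\rceil$. Let $\Delta_j$ be the distance from $\xi_j$ to its $k$-th nearest logit. By a Chernoff bound and a union bound, w.h.p. $\Delta_j\le1$ for all unsaturated $j$. These $k$ neighbors then have $c_{m^*}\ge cm^*\omega$ and $D\le C\zeta\Delta_j^2$. Since $m^*\omega^2=P_j$,

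$$\hat\varphi_j(m^*)\ge c\,\beta^{-1}P_j\exp(-Cm^*\zeta\Delta_j^2).\tag{12}$$

The mass of $[\xi_j-\Delta_j,\xi_j+\Delta_j]$ has law $\mathrm{Beta}(k,n-k)$, and is at least $\Delta_j/\beta$ when $\Delta_j\le1$. Hence

$$\mathbb E\big[m^*\zeta\Delta_j^2\,\mathbf 1_{\Delta_j\le1}\mid\xi_j\big]\le2m^*\zeta k^2/N^2\le C(1+\beta\zeta).$$

The right side has bounded expectation because $\mathbb E\zeta\le2/\beta$.

**The bandwidth.** Take logarithms in (10) and (12), use (11) with $\log^+x\le x$, and average over $j$. Uniformly over $m\le m^*/\sqrt\beta$,

$$L_n(m^*)-L_n(m)\ge\tfrac34\cdot\tfrac12\log\beta-\tfrac14\log\beta-O_P(1)\to\infty .$$

Thus $\hat m\ge\sqrt\beta N^2$ w.h.p.

**The estimate.** Fix $J$ and condition on $\xi_j=\xi\in[-J,J]$. Let $i(j)$ minimize $D_i=D(F_i,F_j)$ over $i\neq j$. The points $N(\xi_i-\xi)$ converge to a unit Poisson process.

For $|\xi_i-\xi|\le1$, we have $c_m(F_i)\asymp c_m(F_j)$ and $D_i\asymp(\xi_i-\xi)^2$. The ratio $D_i/(\xi_i-\xi)^2$ has a positive limit as $\xi_i\to\xi$. So the gap between the two smallest values of $N^2D_i$ converges in law to a positive variable, and over these indices $\sum_ie^{-N^2(D_i-D_{i(j)})}=O_P(1)$. Their total weight relative to $i(j)$, excluding $i(j)$ itself, therefore tends to zero uniformly over $m\ge\sqrt\beta N^2$.

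The remaining indices have total relative weight at most $Cnme^{-cm}$ w.h.p. This also tends to zero uniformly, because $m\ge n$. By bounded convergence and Markov's inequality,

$$\beta\,\hat C_p(\hat m)\ge\frac1N\sum_{j:|\xi_j|\le J}\|Y_{i(j)}-F_j\|_p^p-o_P(1).$$

The prediction $F_{i(j)}$ is adjacent to $F_j$ in the ordered sample, so each label occurs at most twice in this sum. Given the logits, the normalized sum has variance $O_P(1/N)$. Its conditional mean converges to $\int_{-J}^Jl_p$, where $l_p(\xi)$ is the expected loss of a calibrated prediction with logit $\xi$.

Finally $l_p(\xi)\le4e^{-|\xi|}$, so $\beta R_p\to\int_{\mathbb R}l_p\in(0,\infty)$. Letting $J\to\infty$ completes the proof. ∎
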